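\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A short proof of the sum theorem for a maximally monotone
linear relation and a maximally monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In a nonreflexive Banach space, Rockafellar's constraint qualification
$\dom A\cap\inte\dom B\neq\varnothing$ need not make the sum of two
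maximally monotone operators maximally monotone. Borwein and Yao proved
that it does when $A$ is a linear relation.

We give a short proof of their theorem. It uses only separation of convex
sets, the Banach--Alaoglu theorem, and Rockafellar's 1969 theorem on the
interior of the domain of a maximally monotone operator. No Fitzpatrick
function and no earlier sum theorem is needed. The same argument shows
that $A+B$ is of type (FPV).
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space with dual $X^*$ and duality pairing
$\scal{\cdot}{\cdot}$. A set-valued operator $A\colon X\To X^*$ has
\emph{graph} $\gra A:=\{(x,x^*)\mid x^*\in Ax\}$ and \emph{domain}
$\dom A:=\{x\mid Ax\neq\varnothing\}$. It is a \emph{linear relation} when
its graph is a linear subspace. A pair $(z,z^*)$ is \emph{monotonically
related} to a subset of $X\times X^*$ when
\[
\scal{z-a}{z^*-a^*}\geq0
\]
for each $(a,a^*)$ in that subset. The operator $A$ is \emph{monotone} when
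all points of $\gra A$ are monotonically related to $\gra A$, and
\emph{maximally monotone} when, in addition, no other point is. A maximally
monotone $A$ is \emph{of type (FPV)} when, for each open convex set $U$
meeting $\dom A$, every point of $U\times X^*$ that is monotonically
related to $\gra A\cap(U\times X^*)$ belongs to $\gra A$. We write
$\inte S$ and $\overline S$ for the norm interior and closure of a set $S$,
put $A(S):=\bigcup_{x\in S}Ax$, and let $P_X$ be the projection of
$X\times\RR$ onto $X$.

Rockafellar \cite[Theorem~1]{Rock70} proved that the pointwise sum of
maximally monotone operators $A$ and $B$ on a reflexive space is maximally
monotone whenever
\begin{equation}\label{CQ}
\dom A\cap\inte\dom B\neq\varnothing.
\end{equation}
The ``sum problem'' asked whether reflexivity can be dropped. Yang
\cite{Yang} recently answered it in the negative; see also Bo\c{t}
\cite{Bot}. Thus some further hypothesis is needed in a general Banach
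space. Borwein and Yao \cite[Theorem~3.1]{BY13} showed that it suffices
for $A$ to be a linear relation. Their theorem extended the cases in which
$B$ is a normal cone operator \cite{BWY09} or a subdifferential
\cite{BWY12,Yao12}.

The proof in \cite{BY13} estimates the Fitzpatrick function of $A+B$. It
relies on Voisei's maximality criterion \cite{Voi}, on a sum theorem of
Voisei and Z\u{a}linescu \cite{VZ}, and on Simons' theorem that maximally
monotone linear relations are of type (FPV) \cite[Theorem~46.1]{Si}. The
result was later recovered from more general sum theorems involving type
(FPV), in \cite[Corollary~4.5]{BY14} and \cite[Corollary~3.6]{Yao14}. It
also follows by combining \cite{BWY09} with a theorem of Verona and Verona,
described in \cite[Section~1]{Yang}, which reduces the question for a given
$A$ to sums with normal cone operators. Each of these routes passes through
another sum theorem.

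Here we argue directly. After a translation, $A$ gives rise to a convex
subset of $X\times\RR$ whose closure contains the origin. On the part of
this set inside a small truncated cone, one use of monotonicity bounds $B$
uniformly. Connectedness then carries us along the cone to its vertex
without leaving $\dom B$, and a separating hyperplane supplies the required
point of $\gra(A+B)$. The only result about monotone operators that we
quote is the classical Fact~\ref{f:Rock}, which is used in \cite{BY13} as
well.

Section~\ref{s:aux} contains the tools. The theorem of Borwein and Yao
(Theorem~\ref{t:main}) and the (FPV) property of the sum are proved in
Section~\ref{s:main}. Section~\ref{s:more} applies the argument to
compositions and notes a limit on further extensions.

\section{Auxiliary Results}\label{s:aux}

Apart from the Banach--Alaoglu theorem, we need two standard facts.

\begin{fact}[Separation]\label{f:sep}
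\emph{(See \cite[Section~1.1]{Zal}.)}
Let $E$ and $G$ be nonempty convex subsets of a normed space. If $\inte G$
is nonempty and disjoint from $E$, then some nonzero continuous linear
functional $\ell$ satisfies $\sup_G\ell\leq\inf_E\ell$. If
$0\notin\overline E$, then some continuous linear functional is at least
$1$ on $E$.
\end{fact}

\begin{fact}[Rockafellar]\label{f:Rock}
\emph{(See \cite[Theorem~1]{Rock69}.)}
If $B\colon X\To X^*$ is maximally monotone and
$\inte\dom B\neq\varnothing$, then $\overline{\dom B}$ is convex, its
interior is $\inte\dom B$, and each point of $\inte\dom B$ has a
neighbourhood $V$ with $B(V)$ bounded.
\end{fact}

The first lemma says that a convex set cannot leave $\dom B$ while $B$
stays bounded on it.

\begin{lemma}\label{l:B}
Let $B\colon X\To X^*$ be maximally monotone with
$\inte\dom B\neq\varnothing$.
\begin{enumerate}
\item[\rm(i)] If $y_n\to y$ in norm, $y_n^*\in By_n$, and $(y_n^*)$ is
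bounded, then $(y_n^*)$ has a weak$^*$ cluster point in $By$.
\item[\rm(ii)] If a convex set $S$ meets $\dom B$ and $B(S)$ is bounded,
then $S\subseteq\dom B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By the Banach--Alaoglu theorem, a subnet of $(y_n^*)$ converges
weak$^*$ to some $y^*$. Since $(y_n^*)$ is bounded, we may pass to the
limit in $\scal{y_n-b}{y_n^*-b^*}\geq0$ for each $(b,b^*)\in\gra B$.
Maximality gives $y^*\in By$.

(ii): By (i), $S\cap\dom B$ is closed in $S$. Suppose that some
$y\in S\cap\dom B$ is not in $\inte\dom B$. Facts~\ref{f:sep} and
\ref{f:Rock} give $u^*\neq0$ with $\scal{y-b}{u^*}\geq0$ for all
$b\in\dom B$. By maximality, $By+ku^*\subseteq By$ for all $k>0$, which is
impossible because $By$ is nonempty and bounded. So $S\cap\dom B$ is also
open in $S$. As $S$ is connected, $S\cap\dom B=S$.
\end{proof}

Linearity enters only through the next lemma.

\begin{lemma}\label{l:A}
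Let $A\colon X\To X^*$ be maximally monotone with affine graph. Suppose
that $\scal{c}{\cdot}$ is bounded below on $Ac$ for some $c\in\dom A$. Then
\[
E_A:=\{(a,r)\in X\times\RR\mid r\geq\scal{a}{a^*}\text{ for some }a^*\in A\}
\]
is convex, and $(0,0)\in\overline{E_A}$.
\end{lemma}

\begin{proof}
Along the line through two points $(a,a^*)$ and $(b,b^*)$ of $\gra A$, the
pairing is a polynomial of degree at most two, with quadratic coefficient
$\scal{a-b}{a^*-b^*}\geq0$. Hence the pairing is convex on $\gra A$, and
$E_A$ is convex.

If $(0,0)\notin\overline{E_A}$, there is $(u^*,\lambda)\in X^*\times\RR$
with $\scal{a}{u^*}+\lambda r\geq1$ on $E_A$. Letting $r\to+\infty$ shows
that $\lambda\geq0$, and we have
\begin{equation}\label{e:strict}
\scal{a}{u^*+\lambda a^*}\geq1,\quad\forall(a,a^*)\in\gra A.
\end{equation}
If $\lambda>0$, maximality puts $(0,-u^*/\lambda)$ in $\gra A$, and at this
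point \eqref{e:strict} reads $0\geq1$. If $\lambda=0$, then $u^*$ is
bounded below on the affine set $\dom A$, hence constant on it. By
maximality, $Ac-ku^*\subseteq Ac$ for all $k>0$. Since
$\scal{c}{u^*}\geq1$, this contradicts the hypothesis on $c$.
\end{proof}

The core of the proof is the following statement about $B$ alone.

\begin{proposition}\label{p:key}
Let $B\colon X\To X^*$ be maximally monotone. Let $E\subseteq X\times\RR$
be convex, with $(0,0)\in\overline E$ and
$P_X(E)\cap\inte\dom B\neq\varnothing$. Suppose that
\begin{equation}\label{e:H}
r+\scal{x}{x^*}\geq0\quad\text{whenever $(x,r)\in E$ and $x^*\in Bx$.}
\end{equation}
Then there is $v^*\in B0$ such that $r+\scal{x}{v^*}\geq0$ for all
$(x,r)\in E$.
\end{proposition}

\begin{proof}
\emph{Step 1: For each $(c,r)\in E$ with $c\in\inte\dom B$, there is
$u^*\in B0$ such that $r+\scal{c}{u^*}\geq0$.}

By Fact~\ref{f:Rock}, there are $\delta,M>0$ such that $Bx$ is nonempty
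and bounded in norm by $M$ whenever $\|x-c\|\leq2\delta$. Set
\[
W:=\{(w,s)\mid \|w-c\|\leq\delta,\ s\leq |r|+1\},\qquad
S:=P_X\Big(E\cap\bigcup_{0<t\leq1}tW\Big).
\]
The set $W$ is a convex neighbourhood of $(c,r)$. Hence the union is
convex, and $S$ is a convex set containing $c$.

Let $y\in S$ and $y^*\in By$. Write $y=tw$, where $0<t\leq1$, $(w,s)\in W$
and $t(w,s)\in E$. Dividing \eqref{e:H} by $t$ gives
$-\scal{w}{y^*}\leq s\leq|r|+1$. Given $h\in X$ with $\|h\|\leq\delta$,
pick $b^*\in B(w+h)$. Since $(w+h)-y=(1-t)w+h$, monotonicity yields
\begin{equation}\label{e:bound}
\begin{aligned}
\scal{h}{y^*}&\leq\scal{(1-t)w+h}{b^*}-(1-t)\scal{w}{y^*}\\
&\leq(\|c\|+2\delta)M+|r|+1.
\end{aligned}
\end{equation}
Thus $B(S)$ is bounded, and $S\subseteq\dom B$ by Lemma~\ref{l:B}(ii).

The convex set $\overline E$ contains $\frac1n(c,r)$ for every $n\geq1$, so
we can choose $(w_n,s_n)\to(c,r)$ with $\frac1n(w_n,s_n)\in E$. For large
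$n$ we have $w_n/n\in S$, and we pick $y_n^*\in B(w_n/n)$. This sequence is
bounded, and $s_n+\scal{w_n}{y_n^*}\geq0$ by \eqref{e:H}.
Lemma~\ref{l:B}(i) gives a weak$^*$ cluster point $u^*\in B0$, and it
satisfies $r+\scal{c}{u^*}\geq0$.

\smallskip
\emph{Step 2: One element of $B0$ serves for all of $E$.}

Consider the convex set
\[
G:=\{(x,r)\in\overline{\dom B}\times\RR\mid
r+\scal{x}{u^*}\leq0\text{ for all }u^*\in B0\}.
\]
By monotonicity,
\begin{equation}\label{e:G}
(b,r)\in G\quad\text{whenever $(b,b^*)\in\gra B$ and $r\leq-\scal{b}{b^*}$.}
\end{equation}
Local boundedness of $B$ therefore gives $\inte G\neq\varnothing$. If
$(x,r)\in\inte G$, then $x\in\inte\dom B$ by Fact~\ref{f:Rock}, and
$r+\scal{x}{u^*}<0$ for all $u^*\in B0$. By Step~1, $(x,r)\notin E$. Hence
there are $(v^*,\lambda)\neq(0,0)$ and $\alpha\in\RR$ such that
\[
\scal{x}{v^*}+\lambda r\leq\alpha\ \text{ on }G,\qquad
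\scal{x}{v^*}+\lambda r\geq\alpha\ \text{ on }E.
\]
Here $\lambda\geq0$ by \eqref{e:G}, and $\alpha\leq0$ because
$(0,0)\in\overline E$. If $\lambda=0$, the nonzero functional $v^*$ attains
its maximum over $\dom B$ at a point of $P_X(E)\cap\inte\dom B$, which is
impossible. So we may take $\lambda=1$. Now \eqref{e:G} gives
\[
\scal{b}{b^*-v^*}\geq-\alpha\geq0,\quad\forall(b,b^*)\in\gra B.
\]
By maximality $v^*\in B0$, and the choice $(b,b^*)=(0,v^*)$ shows that
$\alpha=0$.
\end{proof}

\begin{remark}
Several ingredients come from earlier work. Bauschke, Wang and Yao
\cite{BWY09} combined convexity of the pairing on $\gra A$ with duality to
treat normal cone operators. Lemma~\ref{l:B}(i) is standard, and the
unboundedness of $B$ at boundary points of its domain is due to Rockafellar
\cite{Rock69}. Dividing by $t$ and letting $t\to0$ is Minty's device
\cite{Minty}. Inequality \eqref{e:bound} is a form of the ``boundedness
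below'' estimate used in \cite{BY13}, where one also works along segments
issuing from an interior point of $\dom B$. For the epigraph of a proper
lower semicontinuous convex function, Proposition~\ref{p:key} could be
deduced from Yao's sum theorem \cite[Corollary~3.4]{Yao14}. The saving here
comes from the choice of $S$: the bound \eqref{e:bound} is uniform up to
the vertex of the cone, so connectedness can take the place of an auxiliary
sum theorem.
\end{remark}

\section{Main Result}\label{s:main}

\begin{theorem}[Borwein--Yao]\label{t:main}
Let $A,B\colon X\To X^*$ be maximally monotone operators with
$\dom A\cap\inte\dom B\neq\varnothing$. If $A$ is a linear relation, then
$A+B$ is maximally monotone.
\end{theorem}

\begin{proof}
The sum is monotone. Let $(z,z^*)$ be monotonically related to its graph.
Replace $\gra A$ by $\gra A-(z,z^*)$ and $\gra B$ by $\gra B-(z,0)$. This
preserves maximal monotonicity and \eqref{CQ}, and the new graph of $A$ is
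affine. We now have
\begin{equation}\label{e:rel}
\scal{x}{a^*}+\scal{x}{b^*}\geq0
\quad\text{whenever $a^*\in Ax$ and $b^*\in Bx$,}
\end{equation}
and must show that $0\in A0+B0$.

Take $c\in\dom A\cap\inte\dom B$. By \eqref{e:rel} at $x=c$, the functional
$\scal{c}{\cdot}$ is bounded below on $Ac$. Lemma~\ref{l:A} and
\eqref{e:rel} then show that Proposition~\ref{p:key} applies to $E_A$. We
obtain $v^*\in B0$ such that
\[
\scal{a}{a^*+v^*}\geq0,\quad\forall(a,a^*)\in\gra A.
\]
By maximality $-v^*\in A0$, and so $0\in A0+B0$.
\end{proof}

The other conclusion of \cite[Section~3]{BY13} follows by restricting
$E_A$.

\begin{corollary}[Borwein--Yao]\label{c:FPV}
Under the hypotheses of Theorem~\ref{t:main}, $A+B$ is of type (FPV).
\end{corollary}

\begin{proof}
Let $U$ be an open convex set containing a point $x_0\in\dom(A+B)$, and let
$(z,z^*)\in U\times X^*$ be monotonically related to
$\gra(A+B)\cap(U\times X^*)$. Take $x_1\in\dom A\cap\inte\dom B$. By
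Fact~\ref{f:Rock}, $x_0+t(x_1-x_0)\in U\cap\dom A\cap\inte\dom B$ for small
$t>0$.

Translate the graphs as before, and replace $U$ by $U-z$. Then $0\in U$,
\eqref{e:rel} holds for $x\in U$, and Lemma~\ref{l:A} applies with any
$c\in U\cap\dom A\cap\inte\dom B$. Put $E:=E_A\cap(U\times\RR)$. Since $U$
is open,
\[
(0,0)\in\overline{E_A}\cap(U\times\RR)\subseteq\overline E.
\]
Proposition~\ref{p:key} gives $v^*\in B0$ with $r+\scal{x}{v^*}\geq0$ on
$\overline E$. If $(x,r)\in E_A$, then
$t(x,r)\in\overline{E_A}\cap(U\times\RR)$ for small $t>0$, so this
inequality holds on all of $E_A$. As before, $-v^*\in A0$ and
$0\in A0+B0$.
\end{proof}

\section{Further Consequences}\label{s:more}

Proposition~\ref{p:key} does not require $E$ to be closed, so it also
applies to linear images of $E_A$. This gives a composite form of the
theorem without appeal to a chain rule.

\begin{corollary}
Let $Y$ be a real Banach space and $L\colon X\to Y$ a bounded linear map.
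Let $A\colon X\To X^*$ and $B\colon Y\To Y^*$ be maximally monotone, with
$A$ a linear relation and $L(\dom A)\cap\inte\dom B\neq\varnothing$. Then
$A+L^*BL$ is maximally monotone.
\end{corollary}

\begin{proof}
The operator is monotone. Given $(z,z^*)$ monotonically related to its
graph, subtract $(z,z^*)$ from $\gra A$ and $(Lz,0)$ from $\gra B$. Then
$\scal{x}{a^*}+\scal{Lx}{b^*}\geq0$ whenever $a^*\in Ax$ and
$b^*\in B(Lx)$. Lemma~\ref{l:A} applies with any $c\in\dom A$ such that
$Lc\in\dom B$. Proposition~\ref{p:key}, applied in $Y$ to
$\{(Lx,r)\mid(x,r)\in E_A\}$, gives $v^*\in B0$ with
$\scal{a}{a^*+L^*v^*}\geq0$ on $\gra A$. Hence $-L^*v^*\in A0$, and
$0\in A0+L^*B0$.
\end{proof}

\begin{remark}
The interior in \eqref{CQ} cannot be moved to the domain of the linear
relation. In Yang's counterexample on $c_0$ \cite{Yang}, one summand is a
bounded positive operator of rank one. That example settles the first and
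third open problems in \cite[Section~4]{BY13} negatively. The second, in
which the linear relation is replaced by a subdifferential, was settled
positively by Yao \cite[Corollary~3.4]{Yao14}.
\end{remark}

\end{document}
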